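\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lex}{\ensuremath{\mathsf{lex}_0}}
\newcommand{\Opt}{\textsf{Optimize}}
\newcommand{\Br}{\mathsf{B}}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{Best $L_0$ Isotonic Regression on Arbitrary Dags:\\[3pt]
Algorithms and Conditional Lower Bounds}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:~}
An $L_0$ isotonic regression maximizes the weight of the data fitted with no error.
A best one, \lex, breaks ties lexically in favor of small errors.
Stout asked how efficiently it can be found on a general dag.
For real data with polynomially bounded integer weights we give a deterministic algorithm taking $(\ell(n+m))^{1+o(1)}$ time, where there are $n$ vertices, $m$ edges and $\ell$ distinct data values.
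If the data values and their pairwise differences are distinct, a second algorithm takes $n^{2+o(1)}$ time given the transitive closure, and $n^{2-1/(d+1)+o(1)}$ time for points in a fixed dimension $d$.
Assuming the Strong Exponential Time Hypothesis, the exponent of the first bound is optimal on sparse dags, and the exponent for $d$-dimensional points must tend to 2 as $d$ grows, even for unweighted data with distinct differences.
An ordinary $L_0$ regression of such points takes almost linear time, so under this hypothesis asking for the best one can cost a factor of nearly $n$.

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a dag with $n$ vertices and $m$ edges, and write $u\prec v$ if there is a path from $u$ to $v$.
A function $g:V\to\mathbb{R}$ is \textit{isotonic} if $u\prec v$ implies $g(u)\le g(v)$.
Given data $f$ with weights $w$, an \textit{$L_0$ isotonic regression} is an isotonic $g$ minimizing the weight of the vertices where $g\ne f$.
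This is the problem of making a data set monotonic by relabeling as little of it as possible.
It is solved by one flow computation on the violating pairs, those with $u\prec v$ and $f(u)>f(v)$~\cite{FVD,RDD,StoutL0}.

The $L_0$ objective says nothing about how far the relabeled values move.
Stout~\cite{StoutL0,StoutBest} therefore defined the best $L_0$ regressions, \lex.
For unweighted data these are the isotonic functions whose errors, listed in increasing order, are lexically smallest.
He gave a $\Theta(n^3)$ algorithm for linear orders, noted that the flow algorithms need not produce \lex, and asked for a more efficient algorithm on general dags~\cite{StoutBest}.

Polynomial time can be obtained from known ideas.
Isotonic problems with nonconvex losses and $\ell$ possible values are cut problems on $\ell$ copies of the dag~\cite{Ishikawa,Bach}, and the optimal cuts can be passed from one objective to the next~\cite{PQ}.
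Lexical cut problems also arise for stable marriages~\cite{ILG,CM}.
Here, however, up to $n$ successive objectives matter, so even with almost linear time flow algorithms~\cite{Flow} this approach takes about $n\ell m$ time.
That can be $n^4$ on dense dags and $n^3$ on sparse ones.

We remove the factor of $n$, remove the factor of $\ell$ on dense dags when there are few coincidences in the data, and give evidence that much of what remains is necessary.
Let $Y$ be the set of data values and $\ell=|Y|$.
Let $\mu\ge1$ be an upper bound, over all $\alpha>0$, on the number of pairs $(v,y)\in V\times Y$ with $|f(v)-y|=\alpha$.
One can always take $\mu\le 2n$.
If the data values and their pairwise differences are distinct, which has probability 1 when the data has a joint density, one can take $\mu=2$.
Points in $d$-dimensional space have the coordinate-wise ordering, and $d$ is a constant.
Arithmetic operations, including $\exp$, have unit cost.

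\begin{theorem}\label{thm:any}
For real data with integer weights in $[0,n^{O(1)}]$, a \lex\ regression can be found deterministically in $(\ell(n+m))^{1+o(1)}$ time on any dag, and in $(\ell n)^{1+o(1)}$ time on $d$-dimensional points.
\end{theorem}

\begin{theorem}\label{thm:few}
For real data with integer weights in $[1,n^{O(1)}]$, a \lex\ regression can be found deterministically in
\begin{itemize}
\item[a)] $\mu\, n^{2+o(1)}$ time on any dag, given its transitive closure, and
\item[b)] $\mu\, n^{2-1/(d+1)+o(1)}$ time on $d$-dimensional points.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Assume the Orthogonal Vectors conjecture, which follows from the Strong Exponential Time Hypothesis (SETH).
For all $\epsilon>0$ and $\beta\in(0,1]$ there is a $d$ such that, for unweighted integer data on $n$ points in $d$ dimensions, no algorithm finds a \lex\ regression
\begin{itemize}
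\item[a)] in $O(n^{1+\beta-\epsilon})$ time on all instances with $\ell\le n^\beta$, or
\item[b)] in $O(n^{2-\epsilon})$ time on all instances with $\mu=2$.
\end{itemize}
This holds even if an $L_0$ regression is supplied with the input.
\end{theorem}

Table~\ref{tab} compares these with the bounds for ordinary $L_0$ regression.
For continuous data on general dags the worst-case bounds are now the same.
For $d$-dimensional points they are very different: the violating pairs can be represented in nearly linear size~\cite{StoutL0}, so an $L_0$ regression takes $n^{1+o(1)}$ time using~\cite{Flow}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & $L_0$, known & \lex, this paper & \lex, lower bound under SETH\\ \hline
dag & $t_c+n^2$ & $\ell(n+m)$ & $\ell(n+m)$ on sparse dags\\
dag, $\mu=2$ & $t_c+n^2$ & $t_c+n^2$ & $n^2$, even on sparse dags\\ \hline
$d$ dimensions & $n$ & $\ell n$ & $\ell n$ as $d\to\infty$\\
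$d$ dimensions, $\mu=2$ & $n$ & $n^{2-1/(d+1)}$ & $n^2$ as $d\to\infty$\\ \hline
\end{tabular}
\caption{Worst-case times for polynomially bounded integer weights, omitting $n^{o(1)}$ factors. $t_c$ is the time to find the transitive closure.}\label{tab}
\end{table}

Section~\ref{sec:defs} gives the definitions and expresses \lex\ in terms of closed sets of a digraph.
Section~\ref{sec:any} treats arbitrary data, Section~\ref{sec:few} shows that most of the digraph need not be built when $\mu$ is small, and Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:concl} contains final remarks.
The Appendix proves the result on closed sets that both algorithms use.

\section{Definitions}\label{sec:defs}

The \textit{error} of $g$ at $v$ is $|g(v)-f(v)|$.
A vertex of weight 0 is regarded as having no data and no error; it only transmits the ordering.
For $\alpha\ge0$ let $W_g(\alpha)$ be the total weight of the vertices with error exactly $\alpha$.
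Say that $g$ is \textit{better} than $h$ if $W_g(\alpha)>W_h(\alpha)$ at the smallest $\alpha$ where the two differ.
A \textit{\lex\ regression} is an isotonic function such that no isotonic function is better.
In particular it is an $L_0$ regression.
The following comparison is immediate from the definition.

\begin{quote}
$(*)$~ If, among the vertices where $g$ and $h$ differ, the smallest error of $g$ is less than the smallest error of $h$, then $g$ is better than $h$.
\end{quote}

\begin{lemma}\label{lem:values}
There is a \lex\ regression with all of its values in $Y$.
\end{lemma}
\begin{proof}
Suppose an isotonic $g$ takes a value $c\notin Y$, and let $S=g^{-1}(c)$.
Choose $v\in S$ of smallest error, and move the common value on $S$ towards $f(v)$ until it first meets an element of $Y$ or another value of $g$.
The result is isotonic, and by $(*)$ it is better.
If $S$ has no data, move towards any element of $Y$, which changes no error.
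Either way there are fewer distinct values outside $Y$.
Thus every isotonic function is matched or beaten by one of the finitely many with values in $Y$.
\end{proof}

Our auxiliary digraphs have \textit{nodes} and \textit{arcs}.
Each has special nodes $\bot$ and $\top$, and arcs $\bot\to z\to\top$ for every other node $z$.
A set of nodes is \textit{closed} if it contains $\top$, omits $\bot$, and no arc leaves it.
We identify it with its indicator vector $x$.

Let $Y=\{y_1<\dots<y_\ell\}$, $y_0=-\infty$ and $y_{\ell+1}=\infty$.
The digraph $H$ has a node $[v,j]$ for each $v\in V$ and $1\le j\le\ell+1$, standing for the statement $g(v)\ge y_j$.
It has arcs $[v,j+1]\to[v,j]$, and arcs $[u,j]\to[v,j]$ for $(u,v)\in E$.
Thus there is a path from $[u,i]$ to $[v,j]$ iff $u\preceq v$ and $i\ge j$.
The isotonic functions $V\to Y$ correspond to the closed sets containing every $[v,1]$ and no $[v,\ell+1]$, that is, to the closed sets maximizing
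$$b_*\cdot x=\sum_{v}\,\bigl(x[v,1]-x[v,\ell+1]\bigr).$$
An \textit{event} $(v,j)$, where $v$ has data and $1\le j\le \ell$, is the statement $g(v)=y_j$.
Its error is $|f(v)-y_j|$, and its nodes are $[v,j]$ and $[v,j+1]$.
For a set $\mathcal E$ of events let
$$b_{\mathcal E}\cdot x=\sum_{(v,j)\in\mathcal E}w(v)\bigl(x[v,j]-x[v,j+1]\bigr).$$
If $\mathcal E$ consists of all events with error $\alpha$ then this equals $W_g(\alpha)$.

For $d$-dimensional points we use the rendezvous graph of~\cite{StoutMulti}.
It adds vertices, here called \textit{hubs}, so that $u\prec v$ iff there is a hub $h$ with edges $u\to h\to v$.
Each point is adjacent to $O(\log^d n)$ hubs, and the graph can be built in $n^{1+o(1)}$ time.

\section{Arbitrary Data}\label{sec:any}

We need to optimize a long sequence of objectives in about the time required for one.
Consider a digraph subject to insertions of nodes, insertions of arcs between inserted nodes, and the following operation.

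\begin{quote}
$\Opt(b)$: given the nonzero entries of an integer vector $b$, insert the reversals of some existing arcs, so that the closed sets afterwards are exactly the previous closed sets that maximize $b\cdot x$.
\end{quote}

\begin{theorem}\label{thm:closed}
Let $M$ be a known bound on the number of insertions plus the total number of nonzero entries in the objectives.
If the entries have magnitude $M^{O(1)}$ and there is always a closed set, then all of the operations can be performed deterministically in $M^{1+o(1)}$ total time.
Each operation may depend on the results of the earlier ones.
\end{theorem}

The proof, in the Appendix, uses the minimum ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg~\cite{Incr}.

To prove Theorem~\ref{thm:any}, build $H$ and call $\Opt(b_*)$.
Sort the events by error.
For each error in increasing order call $\Opt(b_{\mathcal E})$, where $\mathcal E$ is the set of events having that error.
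The closed sets that remain are the best isotonic functions with values in $Y$, which are \lex\ regressions by Lemma~\ref{lem:values}.
The nodes reachable from $\top$ give the pointwise smallest of them.
Each of the at most $n\ell$ events contributes two entries, so $M=O(\ell(n+m))$.
For $d$-dimensional points, apply this to the rendezvous graph with weight 0 on the hubs.
Every isotonic function on the points extends to the hubs, so the \lex\ regressions of the points are unchanged.
This proves Theorem~\ref{thm:any}.

\section{Data with Few Repeated Differences}\label{sec:few}

On a dense dag $H$ can have $\Theta(n^3)$ arcs and $\Theta(n^2)$ different errors, but a regression has at most $n$ different errors.
Call an isotonic function $V\to Y$ a \textit{survivor} if it is optimal for the sequence of objectives processed so far.
An event is \textit{live} if it holds for some survivor, and \textit{dead} otherwise.
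Dead events stay dead and contribute 0 for every survivor, so they can be left out of the objectives.
Algorithm~A does this, and only creates the nodes of the events it uses.

\begin{figure}[t]
{\sffamily\small
\begin{tabbing}
\hspace{0.6in}\=\hspace{0.3in}\=\kill
\>$T=\{\bot,\top\}\cup\{[v,1],[v,\ell+1]:v\in V\}$;~ $\Opt(b_*)$\\
\>$\alpha=0$;~ $\mathcal E=$ the $n$ events with error 0\\
\>loop\\
\>\>add the nodes of the events in $\mathcal E$ to $T$;~ $\Opt(b_{\mathcal E})$\\
\>\>if no live event has error $>\alpha$ then exit the loop\\
\>\>$\alpha=$ the smallest such error;~ $\mathcal E=$ the live events with error $\alpha$\\
\>for every $v$, $g(v)=\max\{y_j:[v,j]\in T$ is reachable from $\top\}$
\end{tabbing}}
\centerline{Algorithm A: Computing \lex\ from the live events}
\end{figure}

The operations are applied to a digraph $D$ containing $T$, and possibly some additional nodes.
We will choose the arcs we insert, as opposed to the reversals added by \Opt, so that
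\begin{equation}\label{eq:paths}
\text{they give a path from $z\in T$ to $z'\in T$ iff $H$ has such a path.}
\end{equation}
Then the sets closed under these arcs, and the closed sets of $H$, have the same restrictions to $T$.
Each call of \Opt\ has the effect of imposing an equation $b\cdot x=\text{optimum}$, which involves only nodes of $T$.
By induction the optima in $D$ and $H$ agree, and the closed sets of $D$ and the survivors have the same restrictions to $T$.
The last line of the algorithm recovers the smallest survivor on $T$.
This determines $g(v)$, because the event that this survivor satisfies at $v$ never died, and so both of its nodes are in $T$.
Thus Algorithm~A is correct.

If the loop processes $\alpha$ then the optimum of $W_g(\alpha)$ is positive, so the final regression has a vertex with error $\alpha$.
Hence there are at most $n$ iterations, and $|T|=O(\mu n)$.

It remains to find the next live events without examining the dead ones.
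After the first iteration give each $v$ two \textit{cursors}.
The lower one is at $[v,j]$ for the smallest $j$ such that $(v,j)$ has been processed, and the upper one is at $[v,j+1]$ for the largest such $j$.
All unprocessed events between them are dead.

\begin{lemma}\label{lem:cursor}
Let $C$ be the strong component of $D$ containing the lower cursor of $v$, and let
$i=\min\{k:[u,k]\in C\cap T,\ u\succeq v\}$.
The first live event below the cursor is $(v,i-1)$, and there is none if $i=1$.
Similarly, if $C$ contains the upper cursor and $i=\max\{k:[u,k]\in C\cap T,\ u\preceq v\}$, then the first live event above it is $(v,i)$, and there is none if $i=\ell+1$.
\end{lemma}
\begin{proof}
Form $H'$ from $H$ by adding an arc $z\to z'$ whenever $z,z'\in T$ and $D$ has a path from $z$ to $z'$.
The closed sets of $H'$ are the survivors, and $H'$ and $D$ have the same reachability on $T$.
An event $(v,k)$ is dead iff $H'$ has a path from $[v,k]$ to $[v,k+1]$, since if there is no path then the nodes reachable from $[v,k]$ form a closed set satisfying the event.
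Thus an event is dead iff its two nodes are in the same strong component of $H'$.

Let the lower cursor be $[v,j]$ and let $C'$ be its component in $H'$.
$C'$ meets the nodes of $v$ in an interval, and we must show that this interval starts at $i$.
If $[u,i]$ attains the minimum, then $i\le j$ and there are paths $[v,j]\to[v,i]\to[u,i]$, so $[v,i]\in C'$.
Conversely, suppose $[v,k]\in C'$, and let $z$ be the first node of $T$ on a path from $[v,k]$ to the cursor.
Then $z\in C$, and it is reached by arcs of $H$.
If $z=[u,k']$ then $u\succeq v$ and $i\le k'\le k$.
Otherwise $z=\top$.
In that case $[v,1]\in C$, since every closed set contains it, and so $i=1$.
The upper cursor is symmetric.
\end{proof}

The strong components of a digraph undergoing $M$ arc insertions can be maintained explicitly and deterministically in $M^{1+o(1)}$ total time~\cite[Theorem 1.8]{Incr}.
We run that algorithm on $D$.

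\subsection{General dags}

When $[v,j]$ is added to $T$, for every $u\succeq v$ insert an arc from it to the existing node $[u,k]$ with the largest $k\le j$.
For every $u\preceq v$ insert an arc to it from the existing node $[u,k]$ with the smallest $k\ge j$.
If there is no such node, no arc is needed.
This maintains~(\ref{eq:paths}) with $O(\mu n^2)$ arcs, each found in $O(\log n)$ time.

For each component store the minimum and maximum of Lemma~\ref{lem:cursor} for all $n$ vertices.
Creating a component or merging two takes $O(n)$ time, and happens $O(\mu n)$ times.
Each iteration finds $\alpha$ and $\mathcal E$ by inspecting the $2n$ cursors.
With Theorem~\ref{thm:closed} this proves Theorem~\ref{thm:few}~a).

\subsection{Multidimensional orders}

When $[v,j]$ is added to $T$, also create $[h,j]$ for each hub $h$ adjacent to $v$, and join it to $[v,j]$ in the direction of the edge.
Link each new node to the nearest existing nodes of the same point or hub, with arcs from larger index to smaller.
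This maintains~(\ref{eq:paths}) with $\mu n^{1+o(1)}$ arcs.

Inspecting every cursor in every iteration would now be the bottleneck.
We describe a structure for the lower cursors; the upper ones are symmetric.
Let $e(v)$ be the error of the first live event below the cursor of $v$, or $\infty$ if there is none.
By Lemma~\ref{lem:cursor},
$$e(v)=\max\{f(v)-y_{k-1}:\ [u,k]\in C\cap T,\ u\succeq v\}.$$
Each component keeps its nodes of $T$ in a range tree, which supports insertion and the evaluation of a single $e(v)$ in polylogarithmic amortized time.
When components merge we move the nodes, and then the cursors, of the one with fewer nodes of $T$ into the other.
There are therefore $O(\mu n\log n)$ operations of three kinds: insert a cursor, remove a cursor, and insert a node $[u,k]$.
The last replaces $e(v)$ by $\max\{e(v),f(v)-y_{k-1}\}$ for all cursors of the component with $v\preceq u$.

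Use a fixed kd-tree to divide the points into $O(n/B)$ buckets of size at most $B$.
Any orthant splits only $O((n/B)^{1-1/d})$ buckets~\cite{CG}.
A component stores its cursors by bucket.
In each bucket they are sorted by $f$, with recorded values $e_0(v)$, the prefix minima of these, and a pending value $y$, so that $e(v)=\max\{e_0(v),f(v)-y\}$.
The smallest $e(v)$ in the bucket is the minimum, over positions in the list, of the larger of the prefix minimum and $f(v)-y$.
One of these is nonincreasing and the other nondecreasing, so it can be found by binary search.
All bucket minima are kept in one heap, from which $\alpha$ and $\mathcal E$ are extracted.

Inserting or removing a cursor rebuilds one bucket.
Inserting a node rebuilds the buckets its orthant splits, and updates the pending value of those it contains.
Up to logarithmic factors an operation takes $n/B+B(n/B)^{1-1/d}$ time, which is $O(n^{d/(d+1)})$ for $B=n^{1/(d+1)}$.
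This proves Theorem~\ref{thm:few}~b).

\section{Lower Bounds}\label{sec:lower}

Let $A,B_1,\dots,B_s$ be multisets of points in $\{1,\dots,q\}^{d-1}$.
Say that $B_j$ \textit{covers} $A$ if every point of $A$ is coordinate-wise $\le$ some point of $B_j$.
We show that a single \lex\ regression decides whether all of the $B_j$ cover $A$.
The idea is that the sets $B_j$ are fixed at successively lower values, each just before the points of $A$ would have been fixed at the preceding value.
A point of $A$ escapes being pushed all the way down iff some $B_j$ misses it.

Append a $d^\mathrm{th}$ coordinate, and give every point two \textit{anchors} of its own, as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & position & value & position of its anchors & their value\\ \hline
$u\in A$ & $(u,-s-1)$ & $2$ & $(q+1,\dots,q+1,0)$ & $0$\\
$v\in B_j$ & $(v,-j)$ & $1-4j$ & $(0,\dots,0,-j)$ & $-2j$\\ \hline
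\end{tabular}
\end{center}
There are $n=3(|A|+\sum_j|B_j|)$ points, all of weight 1.
Number them in order of coordinate sum, and add $i/(2n)$ to each coordinate of the $i^\mathrm{th}$.
This turns coincident points into chains and changes no other comparison.
Note that nothing outside $A$ precedes a point of $A$, and no point of $A$ precedes an anchor of any $B_j$.

Finally, add $\pi_i$ to the value of the $i^\mathrm{th}$ point, where either all $\pi_i=0$ or $\pi_i=(i+2ni^2)/(40n^3)$.
In both cases $\pi$ is nondecreasing and lies in $[0,0.1)$.
The first choice gives $\ell\le2s+2$.
The second, a standard Sidon sequence, gives $\mu=2$: a difference of two data values determines $(i-i')+2n(i^2-i'^2)$, hence $i-i'$, and hence $i+i'$.
Multiplying by $40n^3$ makes the values integers and merely rescales the regressions.

\begin{lemma}\label{lem:cover}
Let $g$ be any \lex\ regression of this data.
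Every $B_j$ covers $A$ iff $g<-2s+1$ throughout $A$.
\end{lemma}
\begin{proof}
The data restricted to the anchors is isotonic.
Let $g_0$ be $-2s$ on $A$, and at any other point let it be the largest value of an anchor at or preceding that point.
Then $g_0$ is isotonic and has no error on the anchors.
Each of the other points forms a violating pair with both of its own anchors, so at most two of the three can have error 0, and two is possible only for the anchors.
Thus $g_0$ is an $L_0$ regression, and $g$ also has no error on the anchors.
On $B_j$ it follows that $f<g_0\le g$, that $g_0\in[-2j,-2j+0.1)$, and that the error of $g_0$ is within $0.1$ of $2j-1$.

Suppose every $B_j$ covers $A$.
If $g\ne g_0$ somewhere on $\bigcup_j B_j$, let $j$ be the smallest index where this happens.
Then $g<-2(j-1)+0.1$ on $A$, because of $B_{j-1}$ or, if $j=1$, the anchors of $A$.
So the errors of $g$ on $A$ exceed $2j-0.1$.
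At each point of $\bigcup_j B_j$ where the functions differ $g_0$ has the smaller error, and at one of them its error is less than $2j-0.9$.
By $(*)$, $g_0$ is better than $g$, a contradiction.
Hence $g=g_0$ on $B_s$, and so $g<-2s+1$ on $A$.

Now suppose that $u\in A$ precedes no point of $B_j$, and yet $g<-2s+1$ on $A$.
Form $h$ by replacing $g$ with $\max\{g,-2(j-1)\}$ on $u$ and its successors.
This is isotonic.
It changes no anchor and no point of $B_1,\dots,B_j$.
The points it changes are in $A$ or in some $B_{j'}$ with $j'>j$, and so had errors greater than $2j+0.9$.
One of them is $u$, whose new error is less than $2j+0.1$.
By $(*)$, $h$ is better than $g$, a contradiction.
\end{proof}

To apply the lemma, represent a tuple $p\in\{1,\dots,q\}^k$ by the point
$(p_1,\,q+1-p_1,\,\dots,\,p_k,\,q+1-p_k)$.
For an index $i$ and an interval $[a,a']$, the \textit{slab point} has $(a',q+1-a)$ as its $i^\mathrm{th}$ pair of coordinates and $q$ elsewhere.
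It dominates exactly the tuples with $a\le p_i\le a'$.

The Orthogonal Vectors conjecture says that for every $\epsilon>0$ there is a $c$ such that no $O(N^{2-\epsilon})$ algorithm decides, given two lists of $N$ vectors in $\{0,1\}^{c\log_2 N}$, whether some vector in the first is orthogonal to some vector in the second.
It follows from SETH~\cite{Williams}.

For Theorem~\ref{thm:lower} we may assume $\epsilon<\beta$.
Take $c$ for $\epsilon/2$, and let $k=\lceil4c/\epsilon\rceil$ and $d=2k+1$.
Divide the positions into $k$ blocks, so that a vector becomes a tuple with $q=O(N^{c/k})$, and let $A$ represent the first list.
Divide the second list into $O(N^{1-\beta})$ groups of $s\le N^\beta/4$ vectors.
For the $j^\mathrm{th}$ vector of a group, let $B_j$ contain the slab point for $i$ and $[a,a]$ whenever the block encoded by $a$ shares a 1 with block $i$ of that vector.
$B_j$ fails to cover $A$ iff the vector is orthogonal to one in the first list.

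Each group gives an instance with $N\le n=O(N^{1+c/k})$, and taking $\pi=0$ gives $\ell\le n^\beta$.
The instance and its $L_0$ regression $g_0$ can be built in $O(n\log n)$ time.
An algorithm as in a) would therefore solve the problem in time
$$O\bigl(N^{1-\beta}\,N^{(1+c/k)(1+\beta-\epsilon)}\bigr)=O(N^{2-\epsilon/2}),$$
contrary to the conjecture.
For b), use $\beta=1$ and the second choice of $\pi$.
This proves Theorem~\ref{thm:lower}.
Through the rendezvous graph the same bounds apply to dags with $m=n^{1+o(1)}$ and weights in $\{0,1\}$, as listed in Table~\ref{tab}.

The construction also says something about small dimensions.
Given a graph on $\{1,\dots,q\}$ with $m$ edges and no isolated vertices, let $k=2$ and let $A$ represent the edges.
Let $B_j$ contain, for both indices, the slab points of the maximal intervals containing no neighbor of $j$.
An edge is missed by $B_j$ iff it forms a triangle with $j$.
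Thus triangle detection reduces, in $O(m\log m)$ time, to \lex\ regression of $O(m)$ points in 5 dimensions.

\section{Conclusion}\label{sec:concl}

For polynomially bounded integer weights, and assuming SETH, the exponent of the time needed for \lex\ has been determined on sparse dags, and on $d$-dimensional points in the limit of large $d$.
The difficulty need not lie in choosing which values to keep.
In the instances of Section~\ref{sec:lower} that choice is unique and obvious, and all of the work is in placing the values that change.

Several questions remain.
On dense dags with many repeated differences there is a gap between $n^2$ and $n^3$.
We do not know the exponent for any particular $d\ge2$, and our reductions say nothing about $d\le4$.
We have not treated arbitrary real weights.
Finally, the $n^{o(1)}$ factors inherited from the dynamic graph structures are large, and a practical algorithm with comparable bounds would be valuable.

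\section*{Appendix}

Here we prove Theorem~\ref{thm:closed}, using notation independent of the preceding sections.
We keep a positive flow under a logarithmic barrier, and reverse the arcs on which it becomes large.
This follows the strong component algorithm of~\cite{Incr}, and deducing tightness from large flow is familiar from scaling algorithms~\cite{Orlin}.
The additional task is to introduce an objective with many terminals without paying for the entire digraph.
For this we combine gradual injection under an exponential potential, as in~\cite{AL}, with repeated reduction of the unrouted demand, as in~\cite{Sherman}.

Enlarge $M$ by a constant factor so that it bounds the number of arcs, including reversals.
We may assume that $M$ is sufficiently large.

\subsection*{Relaxation}

A \textit{flow} is any real vector on the arcs, and $\|y\|_\lambda=\sum_e\lambda_e|y_e|$.
We use the fully dynamic minimum ratio cycle structure of~\cite[Section 3]{Incr} in the following form; see also~\cite{KMPS}.
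Its cycles are represented by paths in dynamic forests, and the reading and reporting below are the usual dynamic tree operations on them~\cite{Flow,Incr}.

\begin{quote}
There is a $\kappa=M^{-o(1)}$, $\kappa\le 1$, for which the following holds.
Fix $q,\tau=M^{-o(1)}$.
Consider a digraph with $O(M)$ arcs, having gradients $\gamma_e$ and lengths $\lambda_e$, where $|\gamma_e|$, $\lambda_e$ and $1/\lambda_e$ are $M^{O(1)}$.
A deterministic structure maintains a flow $y$, and in $M^{o(1)}$ amortized time can insert or delete an arc, reset its gradient and length, read its flow, or perform a \textit{step}.
A step either certifies that $\gamma\cdot\Delta\ge-q\|\Delta\|_\lambda$ for every circulation $\Delta$, or adds to $y$ a circulation with $\gamma\cdot\Delta=-\kappa q\tau$ and $\|\Delta\|_\lambda\le\tau$.
It then reports a set of arcs including every arc whose flow has moved by more than $\tau/\lambda_e$ since it was last reset or reported.
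There are $M^{o(1)}$ reports per step, amortized.
\end{quote}

For a sufficiently large constant $C$, depending on the polynomial bound on the objectives, set
$$K=\lceil\kappa^{-1}\ln^2M\rceil,\quad R=\bigl\lceil e^{\sqrt{\ln M\ln K}}\bigr\rceil,\quad \rho=\lceil C\ln M\rceil,\quad r=\lceil C\ln M/\ln R\rceil,$$
$$\eta_i=1/(RK^{2i}),\qquad \xi=\eta_{r+2},\qquad \tau=\xi^2 .$$
Then $\rho,r=o(K)$ and $K^2\le R$.
Since $r\ln K=O(\sqrt{\ln M\ln K})$, all of $K$, $R$ and $1/\tau$ are $M^{o(1)}$.

A function $\Phi(y)=\sum_e\Phi_e(y_e)$, together with lengths $\lambda_e(y_e)>0$, is \textit{tame} if $|\Phi_e''|\le\lambda_e^2$ and $|\lambda_e'|\le\lambda_e^2$.
Write $\|\cdot\|_y$ for the norm using the lengths at $y$.
Call $y$ \textit{$\eta$-stationary} if $|\nabla\Phi(y)\cdot\Delta|\le\eta\|\Delta\|_y$ for every circulation $\Delta$.
To \textit{relax} at level $\eta\in[\xi,\eta_1]$, use a structure with $q=\eta/2$ and perform steps until it gives a certificate, resetting each reported arc to its current $\Phi_e'$ and $\lambda_e$.
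In our uses, before every step the stored values of each arc will have been computed at some $\bar y_e$ with $\lambda_e(\bar y_e)\,|y_e-\bar y_e|\le2\tau$.

\begin{lemma}\label{lem:relax}
Relaxing a tame function that is bounded below ends at an $\eta$-stationary point.
If the function decreases by $Q$, then $M^{o(1)}Q$ circulations are added, and their norms total at most $5Q/(\kappa\eta)$.
\end{lemma}
\begin{proof}
Let $\bar\lambda$ be the stored lengths.
Throughout a step $\bar\lambda_e|y_e-\bar y_e|\le3\tau$.
Since $1/\lambda_e$ is 1-Lipschitz, the true lengths are within 2\% of the stored ones, and so the true gradients are within $4\tau\bar\lambda_e$ of the stored ones.
Each circulation therefore lowers $\Phi$ by at least $\kappa q\tau-4\tau^2\ge\kappa q\tau/2$, and has norm at most $1.02\tau$.
The certificate gives stationarity because $(q+4\tau)/0.98\le\eta$.
\end{proof}

\subsection*{Routing a demand}

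Merge $\bot$ and $\top$ into a \textit{root}, so that every other node has an arc to the root and an arc from it.
Let $\partial y$ be the vector of net outflows of $y$ at the other nodes.
We maintain a flow $\phi$ with $1/30\le\phi_e\le M^{O(1)}$.

We use $r+1$ structures: a main one with $q=\xi/2$, and structure $i$, $1\le i\le r$, with $q=\eta_i/2$.
The flow $\phi$ is an explicit vector plus the sum of their flows.
To \textit{refresh} an arc, read $\bar\phi_e=\phi_e$, put $a_e=1/(\xi\bar\phi_e)$, and reset the arc in every structure.
It gets length $1/\bar\phi_e$ in the main one, with a gradient specified later, and gradient 0 and length $2a_e$ in the others.
An arc is refreshed when the main structure reports it.
Arcs that are reported or reset during the routing procedure below are refreshed when it ends.
Thus, outside that procedure, $|\phi_e-\bar\phi_e|\le(1+r\xi/2)\tau\bar\phi_e\le2\tau\bar\phi_e$.

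Let $\Br(u)=u-\ln(1+u)\ge0$.

\begin{lemma}\label{lem:route}
Let $b$ have $k\ge 1$ nonzero entries, with $M^{-O(1)}\le\|b\|_\infty\le M^{O(1)}$.
Let $\psi\ge0$ be any flow with $\partial\psi=b$, not known to the algorithm, and let $L=\sum_e\psi_e/\phi_e$.
In $M^{o(1)}(L+k)$ amortized time one can add to $\phi$ a flow $X$ with $\partial X=b$ such that $u_e=X_e/\phi_e$ satisfies
$$u_e\ge-\tfrac12,\qquad \xi\sum_e|u_e|\le\frac{L+k}{K},\qquad \sum_e\Br(u_e)\le L+O\Bigl(\frac{L+k}{K}\Bigr).$$
\end{lemma}
\begin{proof}
We may assume $\psi$ minimizes $L$, so $L=M^{O(1)}$.
The $a_e$ are held fixed.
Put $\Lambda=\sum_e a_e\psi_e=(1+O(\tau))L/\xi$ and $N=\Lambda+k$.
For each node $p$ with $b_p\ne0$ add a \textit{temporary} arc from $p$ to the root, and start with $X=b_p$ on it and $X=0$ on the permanent arcs.
Write $\|X\|_a=\sum a_e|X_e|$ and $c(X)=\sum(a_eX_e-2)^+$, with both sums over the permanent arcs.

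There are $r$ phases, each adding a circulation to $X$.
We show that after $i$ phases
\begin{itemize}
\item[(i)] $|X_e|\le U_i:=(2\rho/R)^i\|b\|_\infty$ on the temporary arcs,
\item[(ii)] $a_eX_e\ge-2\rho$ on the permanent arcs,
\item[(iii)] $\|X\|_a\le KN/\eta_i$, and
\item[(iv)] $c(X)\le\Lambda+O(N/K)$, with a constant independent of $i$.
\end{itemize}
These hold for $i=0$.

\medskip\noindent\textit{Phase $i$.}
Let $\eta=\eta_i$.
Write $X=\tilde X+X^\circ$, where $\tilde X$ is the restriction to the temporary arcs and the arcs with $a_e|X_e|>r\tau$.
Thus $a_e|X^\circ_e|\le\eta^2$.
Define
$$\begin{array}{llll}
\sigma_e=1/a_e+|\tilde X_e|/R, & \beta_e=a_e\sigma_e, & h_e(z)=e^{-z}-1+z & \text{on permanent arcs},\\[2pt]
\sigma_e=U_{i-1}/R, & \beta_e=1, & h_e(z)=\cosh z-1 & \text{on temporary arcs}.
\end{array}$$
On every arc $\beta_e\ge1$ and $|X_e|\le R\sigma_e$.
With $z_e=y_e/\sigma_e$, let
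$$\Phi_e(y_e)=\beta_eh_e(z_e),\qquad \lambda_e=(\beta_e/\sigma_e)\bigl(1+h_e''(z_e)\bigr).$$
This is nonnegative, and it is tame since $|h_e'''|\le h_e''$.
Start at $y=0$, where the gradient is 0 and the stored values of the arcs with $\tilde X_e=0$ are already correct, apart from temporary arcs, which we initialize.
Let $J=R/\eta$.
Repeat the following $(1-\rho/R)J$ times: \textit{inject}, by adding $\tilde X/J$ to $y$ and resetting the arcs affected, and then relax at level $\eta$ using structure $i$.
Adding the circulations found to $X$ gives
\begin{equation}\label{eq:new}
X'=y+(\rho/R)\tilde X+X^\circ .
\end{equation}

\noindent\textit{The increase in $\Phi$.}
Let $I$ be the sum of the increases in $\Phi$ caused by injections.
Then $\Phi\le I$ throughout, and the relaxations lower $\Phi$ by at most $I$ in total.
An injection starts at a stationary point $y$ and moves each $z_e$ by at most $\eta$.
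By Taylor's theorem it increases $\Phi$ by at most $(\nabla\Phi\cdot\tilde X+\eta\|X\|_y)/J$.
Since $X-\psi$ is a circulation,
$$\nabla\Phi\cdot\tilde X\le\bigl(\nabla\Phi\cdot\psi+\eta\|\psi\|_y\bigr)+\eta\|X\|_y+|\nabla\Phi\cdot X^\circ|.$$
We bound the three terms.
As $\psi\ge0$, the first is
$$\sum_e a_e\psi_e\bigl(1-e^{-z_e}+\eta(1+e^{-z_e})\bigr)\le(1+\eta)\Lambda.$$
Both kinds of $h_e$ satisfy $1+h_e''\le3+2h_e$, so $\|X\|_y\le3\|X\|_a+3Rk+2RI$.
On a permanent arc $h_e=\Br(-h_e')$, and $\Br(u)\ge u^2/(2+2|u|)$, so $|h_e'|\le\eta+4h_e/\eta$.
Hence $|\nabla\Phi\cdot X^\circ|\le\eta\|X\|_a+4\eta I$.
Summing over at most $J$ injections,
$$I\le(1+\eta)\Lambda+7\eta\|X\|_a+6\eta Rk+8\eta RI.$$
Now $\eta R\le1/K^2$, and $\eta\|X\|_a\le N/K$ by (iii) for the previous phase.
Therefore
$$I\le\Lambda+O(N/K)\le2N.$$
The same argument applies to every initial part of the phase, so the gradients and lengths stay polynomially bounded.
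It also shows that $h_e(z_e)\le2N$.
By the choice of $\rho$, we have $z_e\ge-\rho$ on permanent arcs and $|z_e|\le\rho$ on temporary ones.

\medskip\noindent\textit{The invariants.}
On a temporary arc, (\ref{eq:new}) gives $|X'_e|\le2\rho\sigma_e$, which is (i).
On a permanent arc $a_ey_e\ge-\rho-\rho a_e|\tilde X_e|/R$, so
$$a_eX'_e\ge-\rho-(\rho/R)\,a_e(|\tilde X_e|-\tilde X_e)-\eta^2\ge-\rho-4\rho^2/R-\eta^2\ge-2\rho,$$
which is (ii).
Since $\lambda_e\ge a_e$, Lemma~\ref{lem:relax} gives $\|X'\|_a\le\|X\|_a+10N/(\kappa\eta)\le KN/\eta$, which is (iii).
From $z\le h_e(z)+1$ we get
$$a_eX'_e\le\Phi_e+1+(1+\rho)\,a_e|X_e|/R+\eta^2 .$$
Here $a_e|X_e|\le(a_eX_e-2)^++2\rho$ and $(1+\rho)/R\le1/K$.
Thus $c(X')\le I+c(X)/K$, which gives (iv).

\medskip\noindent\textit{The result.}
After $r$ phases $U_r\le M^{-2}$, while $a_e=O(M)$.
Move the flow on each temporary arc to the original arc from its node to the root, and delete the temporary arcs.
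This changes $a_eX_e$ by at most 1 on $k$ arcs.
Since $u_e=(1+O(\tau))\,\xi a_eX_e$, the invariants give
$$u_e\ge-4\rho\xi,\qquad \xi\sum_e|u_e|\le\frac{3(L+k)}{K^3},\qquad \sum_e(u_e-4\xi)^+\le L+O\Bigl(\frac{L+k}{K}\Bigr).$$
For $u\ge-4\rho\xi$ we have $\Br(u)\le(u-4\xi)^++4\rho\xi|u|$, and the claimed bounds follow.

\medskip\noindent\textit{The time.}
To read the change in a structure's flow since the procedure began, keep a second copy of the structure, on which its operations are replayed only when the procedure ends.
An arc that is neither reset nor reported in a phase has $2a_e|y_e|\le2\tau$ throughout it, as relaxation requires.
It follows that $\tilde X$ can be found by reading the arcs reset or reported in earlier phases.
By (iii) it has $M^{o(1)}N$ nonzero entries.
Each phase has $M^{o(1)}$ injections and, by Lemma~\ref{lem:relax}, $M^{o(1)}N$ steps.
Finally, $N\le M^{o(1)}(L+k)$.
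\end{proof}

\subsection*{Proof of Theorem~\ref{thm:closed}}

For a closed set $x$ and an arc $e$ from $p$ to $p'$, let $s_e(x)=x_{p'}-x_p\in\{0,1\}$.
Inserting the reversal of $e$ imposes $s_e(x)=0$.
Let $c_e$ be $1$ if $e$ enters $\top$, $-1$ if it leaves $\top$, and 0 otherwise.
For every flow $y$,
\begin{equation}\label{eq:dual}
s(x)\cdot y=c\cdot y-x\cdot\partial y .
\end{equation}
The inequalities $s(x)\ge0$ define an integral polytope.
By linear programming duality, each objective $b$ therefore has a flow $\psi^*\ge0$ with $\partial\psi^*=b$ and $s(x)\cdot\psi^*=0$ for every maximizer $x$.
Removing cycles, we may assume $\psi^*_e\le\|b\|_1$.

Choose $\zeta=M^{-O(1)}$ so that $2M^5\|b\|_1\zeta\le1$ for all of the objectives.
The main structure relaxes, at level $\xi$, the tame function
$$\Psi(\phi)=\sum_e\bigl((c_e+\zeta)\phi_e-\ln\phi_e\bigr),\qquad \lambda_e=1/\phi_e .$$
Every new arc, including a reversal, starts with $\phi_e=1$.
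We do not require $\phi$ to be a circulation.

One extra rule keeps $\phi_e\ge1/30$.
If a refreshed arc has flow below $1/10$, send $1/10$ around a directed cycle through it that has at most three arcs and total $c$ at most 1, and refresh those arcs.
The root provides such a cycle.
This lowers $\Psi$ by at least half of the total increase in the $\ln\phi_e$, and that increase is at least $\ln2$.
We count these moves as part of the relaxation.
By Lemma~\ref{lem:relax}, a relaxation that lowers $\Psi$ by $Q$ takes $M^{o(1)}(Q+1)$ amortized time and changes the $\ln\phi_e$ by at most $10Q/(\kappa\xi)$ in total.

For $b\neq0$, $\Opt(b)$ first relaxes, and then performs $O(\log M)$ \textit{rounds}.
A round routes $\delta b$ by Lemma~\ref{lem:route} and then relaxes.
Initially $\delta=1/(30M\|b\|_1)$, it doubles from one round to the next, and the last round is the first with $\delta\ge M^4$.
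Call an arc \textit{heavy} if $\bar\phi_e$ has ever exceeded $2M^2$.
The call ends by inserting the reversal of each heavy arc that does not have one.

\medskip\noindent\textit{The potential.}
Consider the operations up through some call, assume the earlier calls were correct, and let $x^*$ be any maximizer for this call.
Its restrictions are maximizers for all the earlier calls.
Let
$$P(\phi)=\sum_e\bigl((s_e(x^*)+\zeta)(\phi_e-1)-\ln\phi_e\bigr).$$
By (\ref{eq:dual}), $P$ and $\Psi$ change equally along circulations, so they have the same stationary points.
New arcs contribute 0 to $P$.
Every term is at least $\ln\zeta-1$, so $P\ge-O(M\log M)$.

Consider a round taking $\phi$ to $\phi'$, where $b$ has $k$ nonzero entries.
Let $\psi=\delta\psi^*$, and put
$$L=\sum_e\psi_e/\phi_e,\qquad L'=\sum_e\psi_e/\phi'_e,\qquad Z=P(\phi)-P(\phi').$$
As $s(x^*)\cdot\psi=0$ and $\zeta\|\psi\|_1\le1$, we have $\nabla P(\phi)\cdot\psi\le1-L$ and $\nabla P(\phi')\cdot\psi\le1-L'$.
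Since $\phi$ is stationary and $X-\psi$ is a circulation, Lemma~\ref{lem:route} gives
\begin{align*}
P(\phi+X)-P(\phi)&=\nabla P(\phi)\cdot X+\sum_e\Br(u_e)\\
&\le1-L+\xi\Bigl(L+\sum_e|u_e|\Bigr)+\sum_e\Br(u_e)\ \le\ 1+C_1\frac{L+k}{K}
\end{align*}
for a constant $C_1\ge2$.
Thus the decrease $Q$ in the round's relaxation satisfies
\begin{equation}\label{eq:Q}
0\le Q\le Q^+:=Z+1+C_1(L+k)/K .
\end{equation}

Next let $t_e=\phi_e/\phi'_e-1$, so that $Z=-\nabla P(\phi')\cdot(\phi'-\phi)+\sum_e\Br(t_e)$.
Stationarity at $\phi'$, applied to the circulation $\phi'-\phi-\psi$, gives
$$(1-\xi)L'\le1+Z+\sum_e\bigl(\xi|t_e|-\Br(t_e)\bigr)\le1+Z+\xi\sum_e|\ln(\phi_e/\phi'_e)|,$$
where we used $|t|\le|\ln(1+t)|+\Br(t)$.
The last term is at most $2(L+k)/K+10Q/\kappa$, so $(1-\xi)L'\le11Q^+/\kappa$.
Because $\kappa K\ge\ln^2M$, it follows that
\begin{equation}\label{eq:rec}
2L'\le L/2+(24/\kappa)(Z+2k).
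\end{equation}
The left side is the value of $L$ in the next round, and in the first round $L\le1$.
Summing (\ref{eq:rec}) over any initial sequence of rounds of a call therefore gives
\begin{equation}\label{eq:sum}
0\le\sum L\le(48/\kappa)\sum(Z+3k).
\end{equation}

\noindent\textit{The time.}
Over all rounds $\sum k=O(M\log M)$.
Outside the rounds $P$ never increases, so (\ref{eq:sum}) shows that $P\le O(M\log M)$ after every round.
With the lower bound on $P$, this shows that $\sum Z$, and the total decrease in the initial relaxations, are $O(M\log M)$.
By (\ref{eq:sum}) and (\ref{eq:Q}), $\sum L$ and $\sum Q$ are at most $M^{1+o(1)}$.
The time bound now follows from Lemmas~\ref{lem:relax} and~\ref{lem:route}.

By (\ref{eq:rec}) each round starts with $L\le M^{1+o(1)}$.
Hence $P$, and so each of its terms, stays below $M^{1+o(1)}$ during the round as well.
Therefore $\phi_e\le M^2/\zeta$ at all times, which justifies inductively the polynomial bounds we assumed.
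Moreover $\phi_e\le M^2$ whenever $s_e(x^*)=1$.

\medskip\noindent\textit{Correctness.}
The last inequality shows that $s_e(x^*)=0$ on every heavy arc.
Since $x^*$ was an arbitrary maximizer, all maximizers remain closed.
Conversely, suppose $x$ remains closed, and let $\phi$ and $\phi'$ be the flows before and after the last round.
On heavy arcs $s_e(x)=s_e(x^*)=0$, and on the others $0<\phi_e,\phi'_e\le3M^2$.
By (\ref{eq:dual}),
$$\delta\,b\cdot(x^*-x)=\bigl(s(x)-s(x^*)\bigr)\cdot(\phi'-\phi)\le3M^3<\delta .$$
Since $b$ is an integer vector, $x$ is a maximizer.\hfill$\Box$

\end{document}
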